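# Smoothed complexity of isotropic total variation denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that isotropic total variation denoising can be solved to high precision with work linear in the number of pixels, once an arbitrary image is perturbed by arbitrarily weak Gaussian noise on the fine grid and on one coarse grid. The work per pixel is polylogarithmic in the precision and polynomial in the ratio of the regularisation parameter to the noise level. The reason is that the denoised image then depends exponentially weakly on distant data. The proof uses neither a coarea formula nor a comparison principle.

## 1 Introduction

We study the denoising of a planar image $b$ of $n$ pixels by isotropic total variation,
$$
\min_y\ \tfrac12\|y-b\|^2+\alpha\|\nabla_h y\|_{2,1},\tag{1.1}
$$
together with the dual problem
$$
\min_{x\in B(0,\alpha)^n}\ v(x):=\tfrac12\|b-\nabla_h^*x\|^2 .\tag{1.2}
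$$
For linear elliptic equations, multigrid reaches precision $\varepsilon$ in $O(n\log(1/\varepsilon))$ operations. Motivated by this efficiency, Guerra and Valkonen [13] add nonsmooth coarse-grid corrections to forward-backward splitting for (1.2). Their rate, like that of the primal-dual successor [14], remains the single-grid $O(1/k)$. This leaves open whether (1.1) can be solved with work $n\operatorname{polylog}(1/\varepsilon)$.

The bounds known to us miss this target in one of two ways. Those for preconditioned first-order methods [16], Laplacian-based methods [5], and domain decomposition [20] are polynomial in $1/\varepsilon$. Those for interior point methods [12] are superlinear in $n$. Indeed, on general graphs, the Newton systems of isotropic total variation are as hard as arbitrary linear systems [17].

We reach the target in the sense of smoothed analysis [21]. Let $g$ be any image. Form $b$ by adding white noise of level $\sigma\le\alpha$, as well as white noise of the same level prolonged from a coarse grid of spacing $H\approx(\alpha/\sigma)^5$. We prove the following, uniformly in $g$ and $n$.

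- Solving (1.1) only on a window of radius $R$ gives the value at its centre with mean square error $C\alpha^2\exp(-cR/H^5)$ (Theorem 4.5).
- Problems (1.1) and (1.2) can be solved to precision $\varepsilon$ with work $n\operatorname{poly}(\alpha/\sigma)\operatorname{polylog}(1/\varepsilon)$, up to logarithms of the data range (Theorem 5.1).

Louchet and Moisan [18] observed that total variation denoising is nearly local in practice. For *anisotropic* total variation, the level sets of the solution are ground states of an Ising model [4]. In an i.i.d. Gaussian field, these have exponentially decaying boundary influence [8, 2]. The proofs rely on the monotonicity of the model, which the isotropic discretisation lacks. For general non-monotone planar systems, the bounds of [7] decay only as a power of $\log\log R$.

We use convexity in place of monotonicity. By an estimate in the style of Agmon [1], influence travels far only along paths on which the solution is nearly flat (Section 2). Such a path forces the optimal value to be strongly curved in the direction of a smooth change of the data. An analogue of the IMS localisation formula [6] shows that little curvature is available (Section 3). The comparison is in the spirit of Aizenman and Wehr [3]. To make it at many places at once without independence, we measure the image of a gradient map, as in the Alexandrov maximum principle [11, Section 9.1]. This is done in Section 4. The algorithm follows in Section 5.

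**Notation.** The pixels form a rectangle $\Omega\subset\mathbb Z^2$ with $|\Omega|=n$. The vector $(\nabla_hy)_i\in\mathbb R^2$ has the components $y_{i+e}-y_i$ for $e=(1,0),(0,1)$, set to zero if $i+e\notin\Omega$. Thus $\|\nabla_h\|^2\le8$ and $\|\nabla_h^*x\|_\infty\le4\max_i|x_i|$. The edge $\{i,i+e\}$ *belongs to* $i$. Paths are self-avoiding nearest-neighbour paths in $\Omega$. Distances in $\mathbb Z^2$ are in the maximum norm, and $Q(i,r)$ is the closed square of centre $i$ and radius $r$. We write $B(0,\alpha)$ for the closed Euclidean disc. Functions on $\mathbb Z^2$ are restricted to $\Omega$ where needed. The letters $C,c$ denote positive absolute constants.

## 2 The local problems

We first describe the data, and then reduce locality to a geometric property of the solution.

### 2.1 The regulariser and the data

We allow integrands slightly more general than $\alpha|\cdot|$.

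**Assumption 2.1 (Integrand).** $\varphi:\mathbb R^2\to\mathbb R$ is convex and $\alpha$-Lipschitz, and
$$
\langle x-x',z-z'\rangle\ge\frac{|z|}{2\alpha}|x-x'|^2\quad\text{for all }x\in\partial\varphi(z),\ x'\in\partial\varphi(z').\tag{2.1}
$$

**Example 2.2.** For $\lambda\ge0$, take $\varphi_\lambda(z):=\max_{|x|\le\alpha}\langle x,z\rangle-\frac\lambda2|x|^2$, so that $\varphi_0=\alpha|\cdot|$. If $x\in\partial\varphi_\lambda(z)$, then $z=\lambda x+\nu$ with $\nu$ normal to $B(0,\alpha)$ at $x$. Likewise $z'=\lambda x'+\nu'$. We have $\langle x'-x,\nu'\rangle\ge0$. If $\nu\neq0$, then $\nu=|\nu|x/\alpha$ and $|x'|\le|x|$, so $\langle x-x',\nu\rangle\ge|\nu||x-x'|^2/(2\alpha)$. Since $|z|\le\lambda\alpha+|\nu|$, (2.1) follows.

For $D\subset\Omega$, the *local problem* keeps only the regularisation terms in $D$:
$$
y^D:=\operatorname*{arg\,min}_{y\in\mathbb R^\Omega}\ \tfrac12\|y-b\|^2+\sum_{i\in D}\varphi((\nabla_hy)_i).
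$$
Its optimality conditions read
$$
y^D=b-\nabla_h^*x^D,\qquad x^D_i\in\partial\varphi((\nabla_hy^D)_i)\ \ (i\in D),\qquad x_i^D=0\ \ (i\notin D).\tag{2.2}
$$
In particular, $\|y^D-b\|_\infty\le4\alpha$. For $\varphi=\varphi_0$, the image $y^\Omega$ solves (1.1).

For an integer $H$, the bilinear prolongation from the coarse grid $H\mathbb Z^2$ is
$$
(I_H^h\zeta)_i:=\sum_{l\in\mathbb Z^2}\zeta_l\,(1-|i_1/H-l_1|)_+(1-|i_2/H-l_2|)_+ .
$$

**Assumption 2.3 (Two-grid noise).** Let $0<\sigma\le\alpha$, $\rho:=\alpha/\sigma$, and $H\ge C_0\rho^5$, where $C_0$ is an absolute constant fixed in Section 4. The data is
$$
b=g+\sigma\xi+\sigma I_H^h\zeta,
$$
where $g\in\mathbb R^\Omega$ is arbitrary, and all $\xi_i$ and $\zeta_l$ are independent standard Gaussians.

Any further independent noise can be included in $g$. In this way the assumption covers Gaussian fields with power-law spectra, including the spectrum $|\omega|^{-2}$ commonly used to model natural images [10].

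**Example 2.4 (Power-law noise).** Let $8/5<\beta\le2$ and $0<\varsigma\le\alpha$. Suppose $b=g+\eta$, where $\eta$ is centred Gaussian and
$$
\mathbb E\langle f,\eta\rangle^2\ge\varsigma^2\int_{[-\pi,\pi]^2}|\hat f(\omega)|^2|\omega|^{-\beta}\,d\omega\quad\text{for all }f\in\mathbb R^\Omega\text{ of zero sum}.
$$
Let $S=\{0,\dots,H-1\}^2$. Then $((I_H^h)^*f)_l$ is the average of $f*1_S$ over $Hl+S$, so $\|(I_H^h)^*f\|^2\le H^{-2}\|f*1_S\|^2$. Moreover,
$$
H^{-2}|\hat1_S(\omega)|^2\le H^2\min\{1,C(H|\omega|)^{-2}\}\le CH^{2-\beta}|\omega|^{-\beta}.
$$
For $\sigma=c\varsigma H^{\beta/2-1}$, the covariance of $\eta$ therefore dominates that of $\sigma\xi+\sigma I_H^h\zeta$ on vectors of zero sum. Modulo constant images, $\eta$ thus has the law of this two-grid noise plus an independent remainder. The condition $H\ge C_0\rho^5$ holds for $H=\lceil(C\alpha/\varsigma)^{10/(5\beta-8)}\rceil$. Adding a constant to $b$ does not affect the errors in Theorems 4.5 and 5.1, so both apply after conditioning on the remainder.

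### 2.2 Flat edges and decay

Fix $\delta\in(0,\alpha]$. We call a pixel $i$, and the edges belonging to it, *flat for $y$* if $|(\nabla_hy)_i|\le\delta$. The next lemma holds for every $b$.

**Lemma 2.5.** Suppose Assumption 2.1 holds. Let $i_0\in\Omega$, let $R\ge1$ be an integer, and let $\Omega\cap Q(i_0,R)\subset D\subset\Omega$. Suppose every path from $i_0$ to a pixel at distance at least $R$ has at least $m$ edges that are not flat for $y^\Omega$. Then
$$
|y^\Omega_{i_0}-y^D_{i_0}|^2\le C\alpha^2Re^{-am}\quad\text{for}\quad a:=\tfrac12\sqrt{\delta/\alpha}.
$$

*Proof.* Set $w:=y^\Omega-y^D$ and $q:=x^\Omega-x^D$. By (2.2), $w=-\nabla_h^*q$, $|q_i|\le2\alpha$, and $\|w\|_\infty\le8\alpha$. Let $d(i)$ be the least number of non-flat edges on a path from $i_0$ to $i$. Put $\theta_i:=e^{-ad(i)}$ on $Q(i_0,R)$ and $\theta_i:=0$ elsewhere. Then
$$
\sum_i\theta_iw_i^2=-\sum_i t_i\quad\text{for}\quad t_i:=\langle q_i,\nabla_h(\theta w)_i\rangle .\tag{2.3}
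$$
For $i\in Q(i_0,R-1)$, we expand
$$
t_i=\theta_i\langle q_i,(\nabla_hw)_i\rangle+\sum_{e:\,i+e\in\Omega}q_{i,e}(\theta_{i+e}-\theta_i)w_{i+e}.
$$
If $i$ is flat, then $\theta_{i+e}=\theta_i$, so $t_i\ge0$. Otherwise, (2.1) bounds the first term from below by $\theta_i\delta|q_i|^2/(2\alpha)$. Since $|d(i+e)-d(i)|\le1$, we have $(\theta_{i+e}-\theta_i)^2\le2a^2\theta_i\theta_{i+e}$. Young's inequality gives
$$
t_i\ge-\frac{\alpha}{2\delta\theta_i}\sum_e(\theta_{i+e}-\theta_i)^2w_{i+e}^2\ge-\frac14\sum_e\theta_{i+e}w_{i+e}^2 .
$$
These pixels thus contribute at most $\frac12\sum_i\theta_iw_i^2$ to the right-hand side of (2.3).

The remaining non-zero $t_i$ come from the $O(R)$ pixels at distance $R$ or $R+1$ from $i_0$. For these, $d(i)\ge m$ and $d(i+e)\ge m-1$, so $|t_i|\le C\alpha^2e^{-am}$. Since $\theta_{i_0}=1$, the claim follows. ∎

## 3 The optimal value

In this section, $\varphi_i:\mathbb R^2\to\mathbb R$, $i\in\Omega$, are arbitrary convex and $2\alpha$-Lipschitz functions. We show that
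$$
V(b):=\min_y\ \sum_{i\in\Omega}\Big[\tfrac12(y_i-b_i)^2+\varphi_i((\nabla_hy)_i)\Big]\tag{3.1}
$$
is nearly a sum of local terms, and that these respond weakly to slow variations of $b$.

### 3.1 Splitting over the coarse grid

The minimiser in (3.1) satisfies $\|y-b\|_\infty\le8\alpha$. For a weight $\theta\ge0$, we therefore define
$$
V_\theta(b):=\min_{\|y-b\|_\infty\le8\alpha}\ \sum_{i\in\Omega}\theta_i\Big[\tfrac12(y_i-b_i)^2+\varphi_i((\nabla_hy)_i)\Big].
$$
This function is convex, since the problem is jointly convex in $(y,b)$. Shifting $y$ together with $b$ gives
$$
|V_\theta(b+f)-V_\theta(b)|\le2\alpha\sum_i\theta_i|(\nabla_hf)_i| .\tag{3.2}
$$
Let $\chi(t):=\cos^2(\pi t/2)$ for $|t|\le1$, and $\chi(t):=0$ otherwise. The weights $\theta^l_i:=\chi(i_1/H-l_1)\chi(i_2/H-l_2)$, $l\in\mathbb Z^2$, sum to one. We write $V_l:=V_{\theta^l}$. By (3.2), $V_l(b)$ depends only on the restriction of $b$ to $Q(Hl,H)$, and only modulo constants.

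**Lemma 3.1.** Let $\Lambda\subset\mathbb Z^2$ be finite and $\theta^\infty:=1-\sum_{l\in\Lambda}\theta^l$. Then, for all $b$,
$$
0\le V(b)-V_{\theta^\infty}(b)-\sum_{l\in\Lambda}V_l(b)\le C\alpha^2|\Lambda| .
$$

*Proof.* For the first inequality, insert the minimiser of (3.1) into each weighted problem.

For the second, let $y^m$ attain $V_{\theta^m}(b)$ for $m\in\Lambda\cup\{\infty\}$. Set
$$
y:=\sum_m\theta^my^m\quad\text{and}\quad\Sigma_i:=\sum_m\theta_i^m(y_i^m-y_i)^2 .
$$
Then
$$
(y_i-b_i)^2=\sum_m\theta_i^m(y_i^m-b_i)^2-\Sigma_i,\qquad(\nabla_hy)_i=\sum_m\theta^m_i(\nabla_hy^m)_i+r_i,
$$
where $r_{i,e}=\sum_m(\theta^m_{i+e}-\theta^m_i)(y^m-y)_{i+e}$ if $i+e\in\Omega$, and $r_{i,e}=0$ otherwise. The convexity and Lipschitz continuity of $\varphi_i$ yield
$$
V(b)-\sum_mV_{\theta^m}(b)\le2\alpha\sum_{i,e}|r_{i,e}|-\frac12\sum_i\Sigma_i .\tag{3.3}
$$

For a fixed edge, define the vector $d$ by $d_m:=(\theta^m_{i+e})^{1/2}-(\theta^m_i)^{1/2}$. Then $\theta^m_{i+e}-\theta^m_i=2d_m(\theta^m_{i+e})^{1/2}-d_m^2$. Since $\|y^m-y\|_\infty\le16\alpha$, the Cauchy–Schwarz and Young inequalities give
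$$
2\alpha|r_{i,e}|\le4\alpha|d|\,\Sigma_{i+e}^{1/2}+32\alpha^2|d|^2\le\tfrac14\Sigma_{i+e}+48\alpha^2|d|^2 .
$$
Each pixel occurs as $i+e$ at most twice, so the right-hand side of (3.3) is at most $48\alpha^2\sum_{\text{edges}}|d|^2$.

At most four of the functions $(\theta^l)^{1/2}$, $l\in\mathbb Z^2$, are non-zero on an edge, and each changes by at most $\pi/(2H)$ along it. Using the reverse triangle inequality for the component $m=\infty$, we get $|d|^2\le\pi^2/H^2$. Finally, $d=0$ unless some $\theta^l$ with $l\in\Lambda$ is positive at an endpoint. This happens for at most $CH^2|\Lambda|$ edges. ∎

The error per coarse pixel does not grow with $H$. This is where the dimension two is essential.

### 3.2 Second differences

Let $L\ge1$ be an integer and $M:=LH$. For each *block* $j\in\mathbb Z^2$, define
$$
\Psi^j_l:=\min\{1,(3-|l-Lj|_\infty/L)_+\}\quad\text{and}\quad\psi^j:=I_H^h\Psi^j .
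$$
Then $4L\le\|\Psi^j\|\le6L$. Also, $\psi^j=1$ on $Q(Mj,2M)$, and $\psi^j=0$ at distance $3M$ or more from $Mj$. We set
$$
\Lambda_j:=Q(Lj,4L)\quad\text{and}\quad U_j:=\sum_{l\in\Lambda_j}V_l .
$$
The convex function $U_j$ depends only on the data in $Q(Mj,5M)$.

**Lemma 3.2.** Under Assumption 2.3, for all $t>0$,
$$
\mathbb E\big[U_j(b+t\psi^j)+U_j(b-t\psi^j)-2U_j(b)\big]\le C_1\rho Ht^2,
$$
where $C_1$ is an absolute constant.

*Proof.* Fix $l\in\Lambda_j$ and condition on $\xi$. Then $V_l(b)=F(\zeta)$ is a function of the nine values $\zeta_{l'}$, $l'\in Q(l,1)$. By (3.2), $F$ is $C\alpha\sigma H$-Lipschitz, and is unchanged when a constant is added to all nine values. Hence
$$
V_l(b\pm t\psi^j)=F(\zeta\pm td/\sigma)\quad\text{for}\quad d_{l'}:=\Psi^j_{l'}-\Psi^j_l,\qquad|d|\le3/L .
$$
The derivative of $s\mapsto\mathbb EF(\zeta+sd)$ is $\mathbb E[F(\zeta+sd)\langle\zeta,d\rangle]$, which is Lipschitz in $s$ with factor $C\alpha\sigma H|d|^2$. The expected second difference of $V_l$ is therefore at most $C\rho Ht^2/L^2$. We finish by summing over the at most $81L^2$ indices $l\in\Lambda_j$. ∎

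## 4 Flat paths and locality

Assumptions 2.1 and 2.3 are in force throughout this section. With an absolute constant $A\ge2$, to be fixed in Corollary 4.4, we take
$$
C_0:=8A^{20},\qquad L:=\lceil A^6\rho\rceil,\qquad M:=LH,\qquad\delta:=\sigma M^{-5}.
$$
Until then, $C$ and $c$ do not depend on $A$. These choices ensure that
$$
A^4\rho/L\le A^{-2}\quad\text{and}\quad\rho^2L^3/H\le A^{-2}.\tag{4.1}
$$

An image $y$ *crosses* the block $j$ if some path of edges flat for $y$ leads from $Q(Mj,M)$ to a pixel at distance $4M$ from $Mj$. We may take this path inside $Q(Mj,4M)$. A finite set $J$ of blocks is *sparse* if its elements are at distance at least $11$ from each other. We fix such a set, write $K:=|J|\ge1$, and estimate the probability that $y^\Omega$ crosses all of its blocks.

### 4.1 A stiffened problem

Total variation has no curvature in the direction of a small non-zero gradient. We add some. Let $\kappa:=\sigma M^{-2}$ and
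$$
P(y):=\sum_{j\in J}\ \sum_{i\in\Omega\cap Q(Mj,4M)}\kappa\sqrt{|(\nabla_hy)_i|^2+\delta^2},\qquad G(y):=\sum_{i\in\Omega}\varphi((\nabla_hy)_i).
$$
Write $\tilde y(b)$ for the minimiser of $\frac12\|y-b\|^2+G(y)+P(y)$. As $\kappa\le\alpha$, this problem has the form (3.1). From now on, $V$, $V_l$, and $U_j$ refer to it. The fine-grid noise lets us pass to this problem at little cost.

**Lemma 4.1.** Let $\mathcal E$ and $\tilde{\mathcal E}$ be the sets of data for which $y^\Omega$, respectively $\tilde y$, crosses every block of $J$. Then
$$
\mathbb P(b\in\mathcal E)\le A^{-K}+C^K\,\mathbb P(b\in\tilde{\mathcal E}).
$$

*Proof.* Define the Lipschitz map $T(b):=b+\nabla P(y^\Omega(b))$. The optimality conditions show that $\tilde y(T(b))=y^\Omega(b)$. Hence $T$ is injective and $T(\mathcal E)\subset\tilde{\mathcal E}$.

The proximal map $b\mapsto y^\Omega(b)$ is the gradient of a convex function, so its derivative is symmetric and positive semi-definite almost everywhere. So is $\nabla^2P$. A product of two such matrices has non-negative eigenvalues. Therefore $\det T'\ge1$ almost everywhere.

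The displacement $\Delta:=T(b)-b$ is supported in $Z:=\Omega\cap\bigcup_{j\in J}Q(Mj,5M)$, and $\|\Delta\|_\infty\le4\kappa$. Since $|Z|\le121M^2K$, we have $\|\Delta\|\le44\sigma\sqrt K/M$.

Condition on $\zeta$, and let $p$ be the Gaussian density of $b$. On the set $\mathcal G$ of data with $\|\xi|_Z\|\le20M\sqrt K$,
$$
\frac{p(b)}{p(T(b))}=\exp\Big(\frac{\langle\xi,\Delta\rangle}\sigma+\frac{\|\Delta\|^2}{2\sigma^2}\Big)\le C^K .
$$
The area formula [9, Section 3.3] now gives
$$
\int_{\mathcal E\cap\mathcal G}p\le C^K\int_{\mathcal E}(p\circ T)\det T'\le C^K\int_{\tilde{\mathcal E}}p .
$$
Since $\mathbb Ee^{\xi_i^2/4}=\sqrt2$, the complement of $\mathcal G$ has probability at most $e^{-100M^2K}2^{|Z|/2}\le A^{-K}$. Averaging over $\zeta$ proves the claim. ∎

In the stiffened problem, crossings force curvature.

**Lemma 4.2.** Let $J'\subset J$, $b'\in\mathbb R^\Omega$, and $b(s):=b'+\sum_{j\in J'}s_j\psi^j$. Set $\Phi(s):=V(b(s))$. Then $\nabla^2\Phi(s)\ge cM\operatorname{Id}$ for almost every $s\in\mathbb R^{J'}$ such that $\tilde y(b(s))$ crosses every block of $J'$.

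*Proof.* We have $\nabla V(b)=b-\tilde y(b)$, and $s\mapsto\tilde y(b(s))$ is Lipschitz. Consider a point of differentiability, and let $w$ be the derivative in a direction $u\in\mathbb R^{J'}$. Put $f:=\sum_ju_j\psi^j$.

Since $b-\tilde y-\nabla P(\tilde y)\in\partial G(\tilde y)$, the monotonicity of $\partial G$ gives $\langle f-w-\nabla^2P(\tilde y)w,w\rangle\ge0$. Thus
$$
\langle u,\nabla^2\Phi(s)u\rangle=\langle f-w,f\rangle\ge\|f-w\|^2+\langle\nabla^2P(\tilde y)w,w\rangle .\tag{4.2}
$$

Let $\gamma_j\subset Q(Mj,4M)$ be a flat crossing path, and $o_j$ the oscillation of $w$ on it. On $|z|\le\delta$, the Hessian of $\kappa\sqrt{|z|^2+\delta^2}$ is at least $\kappa/(3\delta)=M^3/3$. The path has at most $81M^2$ edges. By Cauchy–Schwarz, these edges contribute at least $Mo_j^2/243$ to the last term of (4.2).

The path also contains $M$ pixels with $f=u_j$ and $M$ pixels with $f=0$. We pair them up. Each pair $(i,i')$ satisfies
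$$
u_j^2\le3\big[(f-w)_i^2+(f-w)_{i'}^2+o_j^2\big].
$$
Summing over the pairs gives $Mu_j^2\le3\sum_{i\in\gamma_j}(f-w)_i^2+3Mo_j^2$. The paths are disjoint, so the right-hand side of (4.2) is at least $M|u|^2/729$. ∎

### 4.2 The probability of crossing

By Lemma 4.2, $\nabla\Phi$ expands volume wherever all blocks are crossed. Section 3 will confine its values to a small set. Together, these facts give a product bound, although the crossing events are dependent.

**Proposition 4.3.** $\mathbb P(y^\Omega\text{ crosses every block of }J)\le(C/A)^K$.

*Proof.* By Lemma 4.1, it suffices to prove the bound for $\tilde y$.

*Step 1: regular blocks.* The variables $s_j:=\sigma\langle\zeta,\Psi^j\rangle/\|\Psi^j\|^2$, $j\in J$, are independent centred Gaussians. Their common standard deviation is $\tau:=\sigma/\|\Psi^j\|\ge\sigma/(6L)$. Put $t:=3A\tau$ and $Y:=A^2C_1\rho Ht^2$. We call $j$ *regular* if
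$$
|s_j|\le A\tau\quad\text{and}\quad U_j(b+t\psi^j)+U_j(b-t\psi^j)-2U_j(b)\le Y .
$$
The second difference is non-negative by convexity. By Lemma 3.2 and Markov's inequality, $j$ is irregular with probability at most $2A^{-2}$. This event depends only on $\xi$ in $Q(Mj,5M)$ and on $\zeta$ in $Q(Lj,5L)$. It is therefore independent across $j\in J$.

Fix $J'\subset J$ with $k:=\lceil K/2\rceil$ elements. Write $b=b'+\sum_{j\in J'}s_j\psi^j$. Then $b'$ is independent of $s=(s_j)_{j\in J'}$, and we condition on it. Let $S\subset\mathbb R^{J'}$ be the set of $s$ for which every block of $J'$ is regular and crossed by $\tilde y$.

*Step 2: the image of $S$.* Apply Lemma 3.1 with $\Lambda=\bigcup_{j\in J'}\Lambda_j$. The weight $\theta^\infty$ vanishes on each $Q(Mj,4M)$, $j\in J'$, so $V_{\theta^\infty}(b(s))$ does not depend on $s$. With $\Phi$ from Lemma 4.2 and $\Phi_j(r):=U_j(b'+r\psi^j)$, we obtain
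$$
\Big|\Phi(s)-\sum_{j\in J'}\Phi_j(s_j)-\text{const}\Big|\le C\alpha^2L^2k\quad\text{for all }s.\tag{4.3}
$$

Suppose $S$ is non-empty. Pick $s^*\in S$ and $m_j\in\partial\Phi_j(s_j^*)$. The convex function
$$
F_j(r):=\Phi_j(r)-\Phi_j(s_j^*)-m_j(r-s_j^*)
$$
is non-negative, and regularity gives $F_j(s_j^*+t)+F_j(s_j^*-t)\le Y$. Hence $0\le F_j\le Y$ on $[s_j^*-t,s_j^*+t]$. For every $s\in S$, this interval contains $s_j$ and $s_j\pm\tau$.

For $s\in S$ and $u\in\{-\tau,\tau\}^{J'}$, convexity and (4.3) now give
$$
\langle\nabla\Phi(s)-m,u\rangle\le\Phi(s+u)-\Phi(s)-\langle m,u\rangle\le k(Y+C\alpha^2L^2).
$$
Thus $\nabla\Phi(S)$ lies in an $\ell^1$-ball of radius $k(Y+C\alpha^2L^2)/\tau$. Such a ball has volume at most $[2e(Y+C\alpha^2L^2)/\tau]^k$.

*Step 3: the volume of $S$.* If $\nabla\Phi$ agrees at two points, then $\Phi$ is affine between them. So $\nabla\Phi$ is injective on the set where its derivative exists and is positive definite. Lemma 4.2 and the area formula yield
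$$
(cM)^k\operatorname{vol}(S)\le\operatorname{vol}(\nabla\Phi(S)).
$$
The density of $s$ is at most $\tau^{-k}$. Using Step 2 and (4.1),
$$
\mathbb P(s\in S\mid b')\le\Big[C\,\frac{Y+\alpha^2L^2}{M\tau^2}\Big]^k\le\Big[C\Big(\frac{A^4\rho}{L}+\frac{\rho^2L^3}{H}\Big)\Big]^k\le(CA^{-2})^k .
$$

If all blocks of $J$ are crossed, then either $k$ of them are irregular, or $k$ of them are regular and crossed. A union bound over $J'$ gives probability at most $2^{K+1}(CA^{-2})^k\le(C/A)^K$. ∎

A Peierls argument now verifies the hypothesis of Lemma 2.5.

**Corollary 4.4.** For a sufficiently large absolute constant $A$, the following holds. Let $i_0\in\Omega$, $R\ge8M$, and $k:=\lfloor R/(2M)\rfloor$. With probability at least $1-e^{-k}$, every path from $i_0$ to a pixel at distance at least $R$ has at least $k/162$ edges that are not flat for $y^\Omega$.

*Proof.* Assign to the pixel $i$ the block $\lfloor i/M\rfloor$, rounding componentwise. The path induces a nearest-neighbour walk of blocks. Erase its loops and keep the first $k$ blocks. There are at most $4^k$ possible outcomes.

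For each retained block $j$, the path visits $Q(Mj,M)$, and ends at distance at least $R-kM\ge4M$ from $Mj$. If $j$ is not crossed, the path therefore has a non-flat edge in $Q(Mj,4M)$. Each edge lies in at most $81$ such squares. The claim thus holds unless at least $k/2$ retained blocks are crossed.

In that case, one of the $121$ residue classes modulo $11$ contains at least $k/242$ crossed blocks, and these form a sparse set. By Proposition 4.3, the probability that this happens for some outcome is at most $4^k2^k(C/A)^{k/242}$. This is at most $e^{-k}$ for large $A$. ∎

### 4.3 Exponential locality

With $A$, and hence $C_0$, now fixed, we can prove the main estimate.

**Theorem 4.5 (Exponential locality).** Suppose Assumptions 2.1 and 2.3 hold. Then, for every $i\in\Omega$ and every integer $R\ge1$,
$$
\mathbb E\ \max_{\Omega\cap Q(i,R)\subset D\subset\Omega}|y_i^\Omega-y_i^D|^2\le C\alpha^2\exp(-cR/H^5).
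$$

*Proof.* The difference never exceeds $8\alpha$, so we may assume that $R\ge H^5$. Since $L\le H$, then $R\ge8M$. Lemma 2.5 and Corollary 4.4 bound the expectation by
$$
64\alpha^2e^{-k}+C\alpha^2Re^{-ak/162}\quad\text{for}\quad a=\tfrac12(\rho M^5)^{-1/2}.
$$
As $M\le C\rho H$ and $\rho\le H^{1/5}$, we have $ak\ge cR/(\rho^4H^{7/2})\ge cr$ for $r:=R/H^{9/2}$. Moreover, $r\ge H^{1/2}$, so $R\le r^{10}$. The expectation is therefore at most $C\alpha^2r^{10}e^{-cr}$. Since $r\ge R/H^5$, the claim follows. ∎

**Remark 4.6 (The coarse noise is needed).** Take $\varphi=\varphi_0$ and $b=\sigma\xi$ on a square $\Omega$ of side $2(R+1)$. Let $i$ be the corner with the largest coordinates, and $D=\Omega\cap Q(i,R)$.

On either square, consider the least-norm solution of $\nabla_h^*x=b-\operatorname{mean}(b)$. Its entries are Gaussian with variance $O(\sigma^2\log R)$ [15, Proposition 4]. For $2\le R\le e^{c\rho}$, both solutions are therefore dual feasible with probability at least $9/10$. On this event, $y^\Omega_i$ and $y^D_i$ are the means of $b$ over the two squares, which typically differ by order $\sigma/R$. With white noise alone, no locality length polynomial in $\rho$ is therefore possible.

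## 5 Denoising with linear work

### 5.1 Algorithm

Theorem 4.5 lets us solve independent problems on overlapping tiles. Solutions of (1.2) need not be unique, so we cannot simply paste local dual solutions together. We instead use $\varphi_\lambda$ from Example 2.2, for which the primal solution determines the dual one. Theorem 4.5 is uniform in $\lambda$.

> **Algorithm 1 (Tiled denoising).**
> *Require:* $b$, $\alpha$, $H$, and a precision $\varepsilon\in(0,1)$.
>
> 1. Set $\lambda:=\varepsilon/2$ and $R:=\lceil C_2H^5\log(2/\varepsilon)\rceil$, with $C_2$ a large absolute constant.
> 2. Partition $\Omega$ into tiles by a square grid of spacing $R$.
> 3. For each tile, let $D$ consist of the pixels within distance $R$ of it. Minimise $v(x)+\frac\lambda2\|x\|^2$ over $x\in B(0,\alpha)^n$ supported in $D$, to within $\varepsilon^3\alpha^2/2560$. On the tile, set $y:=b-\nabla_h^*x$.
> 4. Return $\bar x$, where $\bar x_i:=\operatorname{proj}_{B(0,\alpha)}((\nabla_hy)_i/\lambda)$.

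In Step 3 we use the path-following method of [19, Section 3.2]. Consider a convex quadratic on a compact convex set with a $\nu$-self-concordant barrier. Started from the analytic centre, the method reduces the error to $\varepsilon'$ times the oscillation of the objective in $O(\sqrt\nu\log(2\nu/\varepsilon'))$ Newton steps.

### 5.2 Complexity

**Theorem 5.1 (Smoothed linear complexity).** Suppose Assumption 2.3 holds, and let $y^*$ and $x^*$ solve (1.1) and (1.2). Then the output $\bar x$ of Algorithm 1 is feasible for (1.2), and
$$
\tfrac12\,\mathbb E\|b-\nabla_h^*\bar x-y^*\|^2\le\mathbb E[v(\bar x)-v(x^*)]\le\varepsilon\alpha^2n .
$$
The number of arithmetic operations is at most
$$
C\,n\,H^{16}\log^4(\Gamma/\varepsilon)\quad\text{for}\quad\Gamma:=2+\max_i|(\nabla_hb)_i|/\alpha .
$$

*Proof.* The first inequality follows by expanding $v$ at $x^*$ and using optimality.

Let $y^D$ and $x^D$ refer to $\varphi=\varphi_\lambda$. Then $x^D$ solves the problem in Step 3. The same expansion shows that each computed local image is within squared distance $\varepsilon^3\alpha^2/1280$ of $y^D$. There are at most $n$ tiles, so Theorem 4.5 gives, for large $C_2$,
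$$
\mathbb E\|y-y^\Omega\|^2\le\varepsilon^3\alpha^2n/320 .\tag{5.1}
$$

We have $x^\Omega_i=\operatorname{proj}_{B(0,\alpha)}((\nabla_hy^\Omega)_i/\lambda)$. Hence $\|\bar x-x^\Omega\|\le\sqrt8\|y-y^\Omega\|/\lambda$. The optimality of $x^\Omega$ gives $v(x^\Omega)\le v(x^*)+\lambda\alpha^2n/2$. Since $\bar x$ maximises $\langle x,\nabla_hy\rangle-\frac\lambda2\|x\|^2$ over $B(0,\alpha)^n$, also $\langle\nabla_hy,x^\Omega-\bar x\rangle\le\lambda\alpha^2n/2$. We insert these estimates into
$$
v(\bar x)-v(x^\Omega)=\langle\nabla_hy^\Omega,x^\Omega-\bar x\rangle+\tfrac12\|\nabla_h^*(\bar x-x^\Omega)\|^2
$$
to obtain
$$
v(\bar x)-v(x^*)\le\lambda\alpha^2n+40\lambda^{-2}\|y-y^\Omega\|^2 .
$$
Together with (5.1), this proves the error bound.

For the cost, use the barrier $-\sum_{i\in D}\log(\alpha^2-|x_i|^2)$. It has $\nu=|D|\le9R^2$ and analytic centre $0$. The oscillation of the objective is at most $C\Gamma\alpha^2|D|$. Each tile thus takes $O(R\log(R\Gamma/\varepsilon))$ Newton steps. The Newton matrix has bandwidth $O(R)$, so each step costs $O(|D|R^2)$. Every pixel lies in at most nine of the sets $D$. The total is $O(nR^3\log(R\Gamma/\varepsilon))$, which is within the claimed bound. ∎

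For example, let $\alpha/\sigma$ be polylogarithmic in $n$, let $H=\lceil C_0\rho^5\rceil$, and let $\Gamma$ be polynomial in $n$. By Markov's inequality, $n\operatorname{polylog}n$ operations then give every pixel of $y^*$ to any fixed inverse polynomial precision, with high probability.

### 5.3 Conclusions

Under Assumption 2.3, high-precision isotropic denoising needs no exchange of information across the whole image. This agrees qualitatively with the moderate gains from coarse corrections that [13] reports for denoising. Our constants and exponents are far too large to predict those timings, and we make no claim of practical efficiency.

The results concern perturbed data, not the worst case. They are informative when $\alpha/\sigma$, in pixel units, grows more slowly than a small power of $n$. They do not cover three-dimensional images, or nonlocal data terms such as that of magnetic resonance imaging. We also leave open whether white noise alone makes isotropic denoising exponentially local, on the much longer scale that Remark 4.6 requires.
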